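# Tight Ramsey Bounds for Chains in Trees and the Cost of Making a Learner Comparison-Based

Claude

*Autonomous unpublished manuscript*

## Abstract

To prove that private learnability implies online learnability, Fioravanti, Hanneke, Moran, Schefler and Tsubari established a Ramsey theorem for trees. If the $m$-chains of a complete binary tree of depth
$$\operatorname{twr}_m\big(5\cdot 2^{m-2}\,d\,k^{2^{m-1}}\log k\big)$$
are colored with $k$ colors, then in some subtree of depth $d$ the color of a chain depends only on its pattern of left and right turns. They left open whether this bound is tight. The corresponding bound for sets has only $dk\log k$ at the top of the tower.

We show that their bound is tight in all three parameters. With the number $5$ replaced by a small absolute constant, it becomes a lower bound for all $m,k\ge2$ and all $d\ge Cm$. The logarithmic factor uses a recent bound on multicolor graph Ramsey numbers, and the rest of the argument is self-contained. In particular, two colors already force a tower of full height, which for sets is a conjecture of Erdős, Hajnal and Rado. We also determine the exponent of $k$ when only some patterns are colored, and the depth of the subtree on which an arbitrary learner can be made comparison-based.

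## 1 Introduction

**Ramsey Numbers.** Ramsey's theorem guarantees a regular substructure inside every sufficiently large structure, and its quantitative applications depend on how large that structure must be. Let $r_m(d;k)$ be the least $N$ such that every $k$-coloring of the $m$-subsets of an $N$-set has a monochromatic $d$-set. Put $\operatorname{twr}_1(x)=x$ and $\operatorname{twr}_{i+1}(x)=2^{\operatorname{twr}_i(x)}$.

For fixed $m$, Erdős and Rado [8] proved that $r_m(d;k)\le \operatorname{twr}_m(O(dk\log k))$. The stepping-up method of Erdős and Hajnal shows that height $m$ is necessary when $k\ge4$ (see [10]). For $m\ge3$ and two or three colors, the known lower bounds have height $m-1$. Erdős, Hajnal and Rado [7] conjectured that height $m$ is correct already for two colors (see [3]).

**Trees and Differential Privacy.** Alon, Livni, Malliaris and Moran [1] used the Erdős–Rado bound to show that privately learnable binary classes have finite Littlestone dimension. Fioravanti, Hanneke, Moran, Schefler and Tsubari [9] extended this to partial classes and infinite label spaces. Their main tool is a Ramsey theorem for chains in binary trees.

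A chain of $m$ vertices has one of $2^{m-1}$ *types*, according to its left and right turns. A subtree is *type-monochromatic* if any two of its chains of the same type have the same color. Let $R(d,m,k)$ be the least tree depth that forces a type-monochromatic subtree of depth $d$ under every $k$-coloring of $m$-chains. Theorem C of [9] states that
$$R(d,m,k)\le \operatorname{twr}_m\big(5\cdot 2^{m-2}\,d\,k^{2^{m-1}}\log k\big).\tag{1}$$

**The Price of Types.** Writing $K=k^{2^{m-1}}$, the top of the tower in (1) is $\frac52 dK\log K$. So (1) treats $2^{m-1}$ colorings with $k$ colors each as a single coloring with $K$ colors. This looks wasteful, because the colorings are defined on disjoint families of chains. Its tightness is left open in a remark in [9].

That remark also suggests the only earlier lower bound we know of: color a chain by applying a classical coloring to its set of levels. This gives $R(d,m,k)\ge r_m(d+1;k)-1$. It cannot put more than order $dk\log k$ at the top of the tower, and for two colors it is not known to give the right height.

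**Our Contribution.** We construct colorings that match (1) up to an absolute constant at the top of the tower. More generally, we show that each colored type contributes one factor of $k$. We also show that coloring only the all-left type is essentially the classical problem. Finally, we find the optimal form of the reduction to comparison-based learners in [9].

**Organization.** The results and related work occupy the rest of this section. Section 2 explains the ideas and Section 3 fixes definitions. Section 4 contains the constructions, Section 5 treats the all-left type, and Section 6 treats learners. Appendix A proves an upper bound for arbitrary families of types.

### 1.1 Main Results

Logarithms are to base two, and $c,C$ denote positive absolute constants.

#### 1.1.1 Ramsey Numbers for Chains

> **Theorem A (All types).** There are $c,C>0$ such that for all $m\ge2$, $k\ge2$ and $d\ge Cm$,
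> $$R(d,m,k)\ \ge\ \operatorname{twr}_m\big(c\cdot 2^{m-2}\,d\,k^{2^{m-1}}\log k\big).$$

For comparable pairs this gives $R(d,2,k)=k^{\Theta(dk^2)}$, whereas graph Ramsey numbers are at most $k^{dk}$. For triples and two colors it gives $R(d,3,2)=2^{2^{\Theta(d)}}$. A condition of the form $d=\Omega(m)$ is needed, since $R(d,m,k)=d$ when $d<m$.

**Remark 1 (The external input).** The factor $2^{m-1}\log k=\log K$ comes from a recent preprint [16] on multicolor graph Ramsey numbers. We state its bound as Theorem 3.2 and use it as a black box. Without it, our proof gives $\operatorname{twr}_m(c\,d\,k^{2^{m-1}})$. This already determines the height, the dependence on $d$, and the exponent of $k$.

**Remark 2 (Few colors).** Theorem C of [9] is first stated with the weaker conclusion that the subtree sees at most $2^{m-1}$ colors. For $k\ge2^m$, give the types disjoint palettes of size $\lfloor k/2^{m-1}\rfloor$. The two conclusions then coincide. So for fixed $m$, the top of (1) has the right order for the weaker statement too.

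**Families of Types.** For a nonempty $\Sigma\subseteq\{0,1\}^{m-1}$, define $R(d,\Sigma,k)$ in the same way, except that only chains whose type is in $\Sigma$ are colored. Call the types $0^{m-1}$ and $1^{m-1}$ *constant*.

> **Theorem B (One factor of $k$ per type).** There are $c,C>0$ such that the following holds. Let $m\ge2$ and $K=k^{|\Sigma|}\ge4$. For all $d\ge C^m$,
> $$\operatorname{twr}_m(c^m dK)\ \le\ R(d,\Sigma,k)\ \le\ \operatorname{twr}_m(8dK\log K).$$
> If $\Sigma$ contains a constant type, then $c^m$ and $C^m$ can be replaced by $c$ and $Cm$.

Theorem B does not use [16]. It shows that any two types, with two colors each, force height $m$. Its hypothesis excludes only a single type with two or three colors. The next result explains this exception.

> **Theorem C (One constant type).** Let $m,k\ge2$, $d\ge m$ and $\rho=r_m(d+1;k)$. Then
> $$\rho-1\ \le\ R(d,\{0^{m-1}\},k)\ \le\ 2k(6\rho)^{d+1}.$$

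For fixed $m\ge3$ and $k$, it follows that $R(d,\{0^{m-1}\},k)\ge\operatorname{twr}_m(\Omega(d))$ if and only if $r_m(d;k)\ge\operatorname{twr}_m(\Omega(d))$. Thus extending Theorem B to $K=2$ would prove the Erdős–Hajnal–Rado conjecture.

We leave two questions open: whether the factor $\log K$ is needed for every $\Sigma$, and whether one nonconstant type with two colors forces height $m$.

#### 1.1.2 The Cost of Making a Learner Comparison-Based

The first step of the privacy lower bound in [9] takes a learner with sample size $m$ and a tree of depth $n$. It finds a subtree of depth
$$\log_{(m+1)}(n)\big/2^{O(2^m m\log m)}$$
on which the learner is approximately comparison-based. Here $\log_{(j)}$ is the $j$-fold logarithm. Let $d^*(n,m)$ be the largest depth that can be guaranteed for every learner (see Section 3.2).

> **Corollary D.** Let $m\ge2$ and $K=(50m)^{(2m+1)2^m}$. If $n$ is sufficiently large in terms of $m$, then
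> $$d^*(n,m)=\Theta\!\left(\frac{\log_{(m)}n}{K\log K}\right),$$
> with absolute implied constants.

Thus one logarithm can be saved, and the denominator $2^{\Theta(2^m m\log m)}$ is unavoidable. This concerns the reduction for arbitrary learners. It does not change the $\Omega(\log^\star d)$ sample bound of [9].

### 1.2 Additional Related Work

**Ramsey Theory on Trees.** Milliken's theorem [13] concerns level-aligned subtrees, in which vertices on a common level of the subtree lie on a common level of the host. Pach, Solymosi and Tardos [15] found the sharp bound $\Theta(dk\log k)$ for vertex colorings in that setting. The random branch in our proof of Theorem C is in the spirit of their weighting of vertices. Hanneke, Moran, Schefler and Tsubari [11] extended the chain theorem of [9] to trees of larger arity.

**Lower Bound Constructions.** We use the random colorings of Erdős [5], product colorings as in Lefmann [12], and the stepping-up method [7, 10]. The parity rule in Section 4.3, which makes the loss per step additive, follows an idea of Conlon, Fox and Sudakov [4]. Tower-type lower bounds are also known for some non-complete hypergraphs, such as partial Steiner systems [2]. Our contribution is to make colorings of disjoint families of tuples act as one product coloring, with losses independent of $m$.

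**Private and Online Learning.** The converse of the implication proved in [9] was recently refuted by Moran, Shlimovich and Yan [14].

## 2 Proof Overview and Technical Highlights

If subtrees were level-aligned, we could split a $K$-coloring of sets of levels into $2^{m-1}$ coordinates and give one coordinate to each type. All types would see the same sets of levels, so all coordinates would be constant together. In a general subtree, however, the left and right sides of a vertex may use unrelated levels, and this argument fails.

We still color chains by their levels, but we examine only one branch of the subtree, which turns left and right alternately. Each $m$-tuple on this branch is seen by exactly one type.

**Step 1: Synchronizing Colorings of Pairs.** Let $q$ be the most significant position at which two numbers differ in a large base. We split $q$ itself into digits and let each kind of pair reveal one digit. Every sufficiently long pair contains a pair of any prescribed kind and is contained in another. Since $q$ is monotone under inclusion, a constant leading digit spreads from one kind of pair to all pairs. The next digit then spreads in the same way. This is why the palette sizes multiply.

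**Step 2: From Pairs to Chains.** Stepping up $m-2$ times turns a tuple of levels into a pair of numbers. If all intermediate sequences are monotone, this pair depends on only two adjacent members of the tuple. The types then fall into four classes, according to their turns at these two members, and all types in a class see the same pairs. So Step 1 needs only four digits, however large $m$ is.

**Step 3: Forcing Monotonicity.** We spend one bit of one type to force the monotonicity required in Step 2. For the all-left type, this bit controls only the vertices at which the branch turns left. An interlacing lemma transfers monotonicity to the other vertices. Its loss does not accumulate over the $m-2$ steps, which keeps the constants absolute.

## 3 Preliminaries

### 3.1 Combinatorics

The complete binary tree $T_n$ consists of the binary strings of length at most $n$. The *level* of a vertex is its length. A vertex $v$ is a *left (right) descendant* of $u$ if $u0$ (respectively $u1$) is a prefix of $v$.

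A *subtree* of depth $0$ is a vertex. A subtree of depth $d$ consists of a vertex, a subtree of depth $d-1$ among its left descendants, and a subtree of depth $d-1$ among its right descendants.

An *$m$-chain* is a sequence $v_1,\dots,v_m$ in which each vertex is a descendant of the previous one. Its *type* $\tau\in\{0,1\}^{m-1}$ has $\tau_i=0$ if $v_{i+1}$ is a left descendant of $v_i$, and $\tau_i=1$ otherwise.

**Proposition 3.1 (Pigeonhole principle; see [9]).** *Every $k$-coloring of the vertices of $T_n$ has a monochromatic subtree of depth $\lfloor n/k\rfloor$.*

**Theorem 3.2 ([16]).** *There is an absolute constant $c_0>0$ such that $\log r_2(t;\kappa)\ge c_0\,t\kappa\log\kappa$ for all $t\ge3$ and $\kappa\ge2$.*

### 3.2 Learning

We follow [9]. The vertices of $T_n$ are distinct instances, and the labels $0$ and $1$ stand for left and right turns.

A *query* $(S,x)$ is obtained from an $(m+1)$-chain by choosing one vertex as the test point $x$. The other $m$ vertices form the sample $S$ and are labeled by the turns of the chain. If the last vertex belongs to $S$, its label is arbitrary. The *pattern* of the query consists of the type of the chain, the position of $x$, and this last label when it is present.

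For a randomized learner $\mathcal A$, let $\mathcal A_S(x)$ be the probability that its output on $S$ labels $x$ by $1$. The learner is *approximately comparison-based* on a subtree if, for every query in the subtree, $\mathcal A_S(x)$ is within $1/(100m)$ of a number depending only on the pattern. We let $d^*(n,m)$ be the largest $d$ such that every learner has this property on some subtree of $T_n$ of depth $d$.

### 3.3 Additional Notation

We write $[N]=\{0,\dots,N-1\}$. *Monotone* means strictly increasing or strictly decreasing. A *segment* of a sequence is a run of consecutive terms. A *local extremum* is a term, other than the first or last, that is larger than both neighbors or smaller than both.

For $B\ge2$ and distinct integers $x,y\ge0$, let $\delta_B(x,y)$ be the most significant position, counted from $0$, at which their base-$B$ expansions differ. If $x,y\in[B^Q]$, then $\delta_B(x,y)\in[Q]$. For a monotone triple $x,y,z$,
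$$\delta_B(x,z)=\max\{\delta_B(x,y),\delta_B(y,z)\}.\tag{2}$$
In particular, $\delta_B$ does not decrease when the interval between its arguments is enlarged. We write $\delta=\delta_2$. For a monotone triple we also have $\delta(x,y)\ne\delta(y,z)$.

## 4 Lower Bounds for Chains

**Definition 4.1.** An *alternating sequence* is a monotone sequence of nonnegative integers whose terms carry labels in $\{0,1\}$, with consecutive terms labeled differently. For $\tau\in\{0,1\}^{m-1}$, a *$\tau$-tuple* is a subsequence of $m$ terms whose first $m-1$ labels spell $\tau$.

Any $2j$ consecutive terms of an alternating sequence contain every word of $j$ labels as a subsequence.

In a sequence of length $N$, call an index $i$ *central* if $2m<i\le N-2m$. Suppose some central terms have the labels required at consecutive positions of a $\tau$-tuple. Then we can *complete* them to a $\tau$-tuple, filling the earlier positions from the first $2m$ terms and the later positions from the last $2m$ terms.

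### 4.1 Pairs (Warm up)

List $\{0,1\}^2$ as $\sigma_1,\dots,\sigma_4$. Let $Q_\sigma$, for $\sigma\in\{0,1\}^2$, be positive integers with product $Q$. Write each $q\in[Q]$ in mixed radix, with digits $q^\sigma\in[Q_\sigma]$ in this order and $q^{\sigma_1}$ most significant.

**Lemma 4.2 (Synchronization).** *Let $y_1,\dots,y_M$ be an alternating sequence in $[B^Q]$, and put $q_{ij}=\delta_B(y_i,y_j)$. Suppose that for each $\sigma$, the digit $q_{ij}^\sigma$ has a single value $c_\sigma$ on all pairs $i<j$ labeled $\sigma$. Then $q_{ij}$ has a single value on all pairs with $5\le i<j\le M-4$ and $j-i\ge9$.*

*Proof.* We prove the following by induction on $s=0,\dots,4$. If $s<i<j\le M-s$ and $j-i\ge2s+1$, then the first $s$ digits of $q_{ij}$ are $c_{\sigma_1},\dots,c_{\sigma_s}$. The case $s=0$ is vacuous.

For $s\ge1$, choose two pairs labeled $\sigma_s$:
$$(i',j')\in\{i,i+1\}\times\{j-1,j\},\qquad (i'',j'')\in\{i-1,i\}\times\{j,j+1\}.$$
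Both satisfy the conditions for $s-1$. Hence $q_{i'j'}$ and $q_{i''j''}$ both begin with $c_{\sigma_1},\dots,c_{\sigma_s}$. By (2), $q_{i'j'}\le q_{ij}\le q_{i''j''}$. The numbers with given leading digits form an interval, so $q_{ij}$ begins with the same digits. ∎

**Definition 4.3.** Let $\kappa=(\kappa_\sigma)_{\sigma\in\{0,1\}^2}$ be positive integers. A *$(\kappa,M)$-scheme on $[Y]$* consists of four colorings $\psi_\sigma$ of the $2$-subsets of $[Y]$, where $\psi_\sigma$ has $\kappa_\sigma$ colors, with the following property. In every alternating sequence of length $M$ in $[Y]$, some $\psi_\sigma$ is nonconstant on the pairs labeled $\sigma$.

A scheme on $[Y]$ restricts to a scheme on $[Y']$ for every $Y'\le Y$.

**Proposition 4.4.** *Let $t\ge2$, $M=36t+8$ and $P=\prod_\sigma\kappa_\sigma$.*

*(a) If $P\ge2$, there is a $(\kappa,M)$-scheme with $\log Y\ge tP/9$.*

*(b) If $\kappa_{11}\ge2$, there is a $(\kappa,M)$-scheme with $Y=(r_2(2t;\kappa_{11})-1)^{P/\kappa_{11}}$.*

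*Proof.* We first choose a word $\sigma^*$, a base $B$, and a coloring $\gamma$ of the pairs of $[B]$.

For (a), choose $\sigma^*$ with $\kappa_{\sigma^*}\ge2$. Put $Q_{\sigma^*}=\lfloor\kappa_{\sigma^*}/2\rfloor$ and $B=2^{\lfloor t/2\rfloor}$. Let $\gamma$ be a $2$-coloring with no monochromatic complete bipartite graph having $t$ vertices on each side. Such a coloring exists, since in a random coloring the expected number of these graphs is at most $\binom Bt^2 2^{1-t^2}\le1/2$.

For (b), put $\sigma^*=11$, $Q_{\sigma^*}=1$ and $B=r_2(2t;\kappa_{11})-1$. Let $\gamma$ be a $\kappa_{11}$-coloring with no monochromatic clique of size $2t$.

In both cases put $Q_\sigma=\kappa_\sigma$ for $\sigma\ne\sigma^*$, and $Y=B^Q$. In (a) we have $Q\ge P/3$ and $\log B\ge t/3$, so $Y$ has the stated size.

For distinct $y,y'\in[Y]$, let $q=\delta_B(y,y')$. The color $\psi_\sigma(y,y')$ records the digit $q^\sigma$. For $\sigma=\sigma^*$ it also records the $\gamma$-color of the pair formed by the $q$-th base-$B$ digits of $y$ and $y'$. This uses at most $\kappa_\sigma$ colors.

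Suppose an alternating sequence of length $M$ violates the scheme property. Consider its $4t$ terms with indices $5,14,\dots,36t-4$. Their labels alternate, and by Lemma 4.2 all their pairs have the same $q$. So their $q$-th digits are distinct, and $\gamma$ is constant on the pairs of digits labeled $\sigma^*$.

In (a), the first $2t$ terms include $t$ with the first label of $\sigma^*$, and the last $2t$ include $t$ with its second label. These give a forbidden bipartite graph. In (b), the $2t$ terms labeled $1$ give a forbidden clique. ∎

### 4.2 Derived Sequences

For a monotone sequence $x=(x_1,\dots,x_N)$, put
$$\partial x=\big(\delta(x_1,x_2),\dots,\delta(x_{N-1},x_N)\big).$$
Adjacent terms of $\partial x$ are distinct, so $\partial x$ is monotone exactly when it has no local extremum.

A sequence $x$ of length at least $j+2$ is *$j$-regular* if $x,\partial x,\dots,\partial^jx$ are all monotone. Its *pivot at order $j$* is the number of increasing sequences among $\partial x,\dots,\partial^jx$.

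**Lemma 4.5 (Pivot).** *Let $x$ be $j$-regular with pivot $\pi$, and put $z_i=(\partial^jx)_{i-\pi}$. Every subsequence $x'=(x_{i_1},\dots,x_{i_s})$ with $s\ge j+2$ is $j$-regular with pivot $\pi$, and*
$$\partial^jx'=(z_{i_{\pi+1}},z_{i_{\pi+2}},\dots,z_{i_{\pi+s-j}}).$$

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Suppose the statement holds at order $j$, and that $\partial^{j+1}x$ is monotone. By (2), for $i<i'$,
$$\delta(z_i,z_{i'})=\begin{cases}(\partial^{j+1}x)_{i-\pi}&\text{if }\partial^{j+1}x\text{ decreases},\\ (\partial^{j+1}x)_{i'-\pi-1}&\text{if }\partial^{j+1}x\text{ increases}.\end{cases}$$
This gives the formula at order $j+1$, with pivot $\pi$ or $\pi+1$ respectively. In particular, $\partial^{j+1}x'$ is a subsequence of $\partial^{j+1}x$, so it is monotone in the same direction. ∎

**Lemma 4.6 (Interlacing).** *Let $a$ be $j$-regular, and let $w$ be an integer sequence with at least $j+2$ terms. Suppose each $w_u$ lies weakly between $a_{p_u}$ and $a_{p_u+1}$, where $p_{u+1}\ge p_u+2$ for all $u$. Then $w$ is $j$-regular.*

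*Proof.* The spacing condition makes $w$ monotone, which settles $j=0$. For $j\ge1$, put $\alpha=\partial a$. By (2),
$$\max_{p_u<l<p_{u+1}}\alpha_l\ \le\ (\partial w)_u\ \le\ \max_{p_u\le l\le p_{u+1}}\alpha_l.$$
If $\alpha$ decreases, then $(\partial w)_u$ lies weakly between $\alpha_{p_u}$ and $\alpha_{p_u+1}$. If $\alpha$ increases, it lies weakly between $\alpha_{p_{u+1}-1}$ and $\alpha_{p_{u+1}}$. In both cases $\alpha$ and $\partial w$ satisfy the hypothesis at order $j-1$, and the lemma follows by induction. ∎

### 4.3 One Bit Forces Regularity

We define a bit $\beta(x)$ for each increasing $m$-tuple $x$. For $m=2$ put $\beta=0$. For $m\ge3$ there are two cases.

- If $x$ is $(m-3)$-regular, then $\partial^{m-2}x$ consists of two distinct numbers. Put $\beta(x)=0$ if they increase and $\beta(x)=1$ if they decrease.
- Otherwise, let $z$ be the first of $\partial x,\partial^2x,\dots$ that is not monotone, and let $e$ be the position of its first local extremum. Put $\beta(x)=e+\mathbf 1[z_1>z_2]\pmod 2$.

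Note that a local maximum at position $2$ gives $\beta=0$, and a local minimum there gives $\beta=1$. A *window* of a sequence is a segment of length $m$.

**Lemma 4.7.** *Let $m\ge3$, and let $x$ be increasing of length $N\ge4m$. If $\beta$ is constant on the windows of $x$, then $x$ has an $(m-2)$-regular segment of length at least $N/2-m$.*

*Proof.* We gain one order of regularity at a time.

*Orders $1\le j\le m-4$.* Suppose the current segment $w$ is $(j-1)$-regular and has length $L\ge m+2$. Put $z=\partial^jw$. Applying $\partial^j$ to the window starting at $h$ gives $(z_h,\dots,z_{h+m-j-1})$.

We claim that $z$ has no local extremum at positions $3,\dots,L-j-2$. Otherwise, let $e$ be the first such position and put $h=\min\{e-2,L-m\}$. Since $m-j\ge4$, we have $h+1<e<h+m-j-1$. So the windows starting at $h$ and $h+1$ both first fail to be monotone at order $j$.

- If $h+1$ is not a local extremum, then $e$ is the first extremum in both derived windows. They start in the same direction, and the relative positions of $e$ differ by one.
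- If $h+1$ is a local extremum, then $h=1$ by the choice of $e$. As $L-m\ge2$, this forces $e=3$. Both derived windows have an extremum at relative position $2$, and they start in opposite directions.

In either case the two windows have different bits, which proves the claim. Deleting the first and last terms of $w$ therefore leaves a $j$-regular segment. These steps delete fewer than $2m$ terms in total, so $L\ge m+2$ holds throughout.

*Order $m-3$, when $m\ge4$.* Now the derived windows have three terms. A local maximum of $\partial^{m-3}w$ produces the bit $0$, and a local minimum produces the bit $1$. Maxima and minima alternate, so there is at most one extremum. Keeping the longer monotone part leaves an $(m-3)$-regular segment containing at least half of $w$.

*Order $m-2$.* Every window is now $(m-3)$-regular, and its bit compares two adjacent terms of the $(m-2)$-nd derived sequence. All these comparisons agree, so that sequence is monotone. ∎

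**Proposition 4.8.** *Let $x$ be an increasing alternating sequence of length $d$, and suppose $\beta$ is constant on its $\tau$-tuples. Then $x$ has an $(m-2)$-regular alternating subsequence of length at least*

*(a) $d/16$, if $\tau$ is constant and $d\ge16m$;*

*(b) $d/24^m$, if $\tau$ is arbitrary and $d\ge m\,24^m$.*

*Proof.* For $m=2$ there is nothing to prove, so let $m\ge3$.

(a) By symmetry, let $\tau=0^{m-1}$. Apply Lemma 4.7 to the subsequence of terms labeled $0$. This gives an $(m-2)$-regular run $a_1,\dots,a_N$ of consecutive such terms, with $N\ge(d-1)/4-m$.

For $1\le u\le\lfloor N/2\rfloor$, let $w_u=a_{2u-1}$ if $u$ is odd. If $u$ is even, let $w_u$ be the term labeled $1$ between $a_{2u-1}$ and $a_{2u}$. The sequence $w$ is alternating and has length at least $d/8-m\ge d/16$. It is $(m-2)$-regular by Lemma 4.6.

(b) Let $1\le j\le m-2$, and let $w$ be a $(j-1)$-regular alternating subsequence of length $N\ge24m$. It suffices to find inside $w$ a $j$-regular alternating subsequence of length at least $N/24$.

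Let $\pi$ and $z$ be given by Lemma 4.5 for $w$ at order $j-1$. Let $w'$ consist of every third central term of $w$. It is alternating and has length at least $N/6$. The terms of $\partial^jw'$ are
$$\zeta_p=\delta(z_p,z_{p+3}),$$
where $p$ runs through a progression of difference $3$, and $p,p+3$ are central. Recall that the four indices in $[p,p+3]$ contain every word of two labels.

*Suppose $j\le m-3$.* We claim that $\partial^jw'$ has at most one local minimum. Suppose it has two, at $p<p'$. Then $p'\ge p+6$.

Choose positions $\pi+1,\pi+2$ of a $\tau$-tuple in $[p,p+3]$ and positions $\pi+3,\pi+4$ in $[p',p'+3]$, and complete the tuple. By Lemma 4.5 and (2), the first three terms $\xi_1,\xi_2,\xi_3$ of its $j$-th derived sequence satisfy
$$\xi_1\le\zeta_p<\zeta_{p+3}\le\xi_2,\qquad \xi_3\le\zeta_{p'}<\zeta_{p'-3}\le\xi_2.$$
Its bit is therefore $0$.

Next, choose positions $\pi+2,\pi+3$ of a $\tau$-tuple in $[p,p+3]$, and complete it. Now
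$$\xi_1\ge\zeta_{p-3}>\zeta_p\ge\xi_2,\qquad \xi_3\ge\zeta_{p+3}>\zeta_p\ge\xi_2.$$
Its bit is $1$, a contradiction.

Hence $\partial^jw'$ is covered by at most four monotone segments. The longest gives a $j$-regular segment of $w'$ of length at least $N/24$.

*Suppose $j=m-2$.* Every $\tau$-tuple in $w$ now has a $j$-th derived sequence $(\xi_1,\xi_2)$, and all of these have the same direction. Consider adjacent terms $\zeta_p,\zeta_{p+3}$ of $\partial^jw'$.

If the direction is decreasing, choose positions $\pi+1,\pi+2$ in $[p,p+3]$ and complete. This gives $\zeta_p\ge\xi_1>\xi_2\ge\zeta_{p+3}$. If it is increasing, choose positions $\pi+2,\pi+3$ in $[p+3,p+6]$ and complete. This gives $\zeta_p\le\xi_1<\xi_2\le\zeta_{p+3}$. So $w'$ itself is $j$-regular. ∎

### 4.4 Chains: Proofs of Theorems A and B

**The Coloring.** Fix $\Sigma$ and $k$ with $K=k^{|\Sigma|}\ge4$. Choose a type $\tau^*\in\Sigma$, constant if possible. Put $k_{\tau^*}=\lfloor k/2\rfloor$, and $k_\tau=k$ for the other types in $\Sigma$. Then
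$$P:=\prod_{\tau\in\Sigma}k_\tau\ \ge\ \max\{2,K/3\}.$$

For each $\pi\in\{0,\dots,m-2\}$, divide $\Sigma$ into four classes
$$\Sigma_{\pi,\sigma}=\{\tau\in\Sigma:(\tau_{\pi+1},\tau_{\pi+2})=\sigma\},$$
with the convention $\tau_m=1$. Put $\kappa_{\pi,\sigma}=\prod_{\tau\in\Sigma_{\pi,\sigma}}k_\tau$, where an empty product is $1$. For each $\pi$, these four numbers have product $P$.

Let $t\ge2$ and $M=36t+8$. Suppose that for each $\pi$ we are given a $((\kappa_{\pi,\sigma})_\sigma,M)$-scheme $(\psi_{\pi,\sigma})_\sigma$, all on the same set $[Y]$. Identify the palette of $\psi_{\pi,\sigma}$ with $\prod_{\tau\in\Sigma_{\pi,\sigma}}[k_\tau]$. Its colors then have one coordinate for each type in the class.

Let $n=\operatorname{twr}_{m-1}(Y)-1$. Consider a chain in $T_n$ of type $\tau\in\Sigma$, and let $x$ be its tuple of levels.

1. If $x$ is $(m-2)$-regular with pivot $\pi$, then $\partial^{m-2}x$ is a pair in $[Y]$. The chain receives the $\tau$-coordinate of $\psi_{\pi,\sigma}(\partial^{m-2}x)$, where $\sigma=(\tau_{\pi+1},\tau_{\pi+2})$.
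2. Otherwise, the chain receives $0$.
3. In both cases, if $\tau=\tau^*$ we append the bit $\beta(x)$.

Each type uses at most $k$ values, which we identify with colors in $[k]$.

**Lemma 4.9.** *Suppose that $d/24^m\ge M+4m$, or that $\tau^*$ is constant and $d/16\ge M+4m$. Then this coloring has no type-monochromatic subtree of depth $d$. Consequently $R(d,\Sigma,k)\ge\operatorname{twr}_m(\log Y)$.*

*Proof.* Suppose there is such a subtree. Follow a branch of it that turns left and right alternately. Label the level of each of the $d$ internal vertices on this branch by the turn taken there. This gives an increasing alternating sequence whose $\tau$-tuples come from chains of type $\tau$. So for every $\tau\in\Sigma$, all its $\tau$-tuples receive the same color.

In particular, $\beta$ is constant on the $\tau^*$-tuples. Proposition 4.8 gives an $(m-2)$-regular alternating subsequence $w$ of length $M+4m$. Let $\pi$ be its pivot. For each central $i$, put $y_i=(\partial^{m-2}w)_{i-\pi}$ and give it the label of $w_i$. Then $y$ is an alternating sequence of length $M$ in $[Y]$.

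Take central indices $i<i'$ labeled $\sigma$, and any $\tau\in\Sigma_{\pi,\sigma}$. Complete $w_i,w_{i'}$ to a $\tau$-tuple in which they occupy positions $\pi+1,\pi+2$. By Lemma 4.5, this tuple is $(m-2)$-regular with pivot $\pi$, and its last derived sequence is $(y_i,y_{i'})$.

Hence the $\tau$-coordinate of $\psi_{\pi,\sigma}(y_i,y_{i'})$ does not depend on $i,i'$. This holds for every coordinate, so each $\psi_{\pi,\sigma}$ is constant on the pairs of $y$ labeled $\sigma$. This contradicts the definition of a scheme. ∎

*Proof of Theorem B.* The upper bound is proved in Appendix A. For the lower bound, Proposition 4.4(a) supplies a scheme for each $\pi$. After restricting to the smallest ground set, we have $\log Y\ge tP/9\ge tK/27$.

If $\tau^*$ is constant and $d\ge1200m$, take $t=\lfloor d/1200\rfloor$. In general, for $d\ge144m\cdot24^m$, take $t=\lfloor d/(72\cdot24^m)\rfloor$. In both cases $t\ge2$ and the hypothesis of Lemma 4.9 holds. The two stated lower bounds follow. ∎

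*Proof of Theorem A.* Take $\Sigma=\{0,1\}^{m-1}$, $\tau^*=0^{m-1}$, $d\ge1200m$ and $t=\lfloor d/1200\rfloor$.

For every $\pi$, the class $\Sigma_{\pi,11}$ contains at least a quarter of all types and does not contain $\tau^*$. So $\kappa:=\kappa_{\pi,11}$ is at least $\max\{2,K^{1/4}\}$. Apply Proposition 4.4(b) and Theorem 3.2, using $\log(r-1)\ge\frac12\log r$ for $r\ge3$. This gives a scheme with
$$\log Y\ \ge\ \frac P\kappa\cdot c_0\,t\kappa\log\kappa\ \ge\ \frac{c_0}{12}\,tK\log K.$$
Restrict these schemes to the smallest ground set and apply Lemma 4.9. Since $t\ge d/2400$ and $K\log K=2^{m-1}k^{2^{m-1}}\log k$, the theorem follows. ∎

## 5 One Constant Type: Proof of Theorem C

Put $D=d+1$. For the lower bound, color chains of $T_{\rho-2}$ by their levels, using a coloring with no monochromatic $D$-set. The leftmost branch of a monochromatic subtree of depth $d$ would give such a set.

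For the upper bound, put $n=2k(6\rho)^D$ and fix a coloring of $T_n$.

**Counting Monochromatic Chains.** With probability at least $1/2$, a uniformly random branch turns left at $L\ge n/2$ vertices. Every $m$ of these vertices form a chain of type $0^{m-1}$, so every $\rho$ of them contain a monochromatic $D$-set. By double counting, as in Erdős [6], the number of monochromatic $D$-sets among them is at least
$$\binom LD\Big/\binom\rho D\ \ge\ (L/\rho)^D.$$
So for some color, say red, the expected number of red $D$-sets is at least $pn^D$, where $p=1/(2k(2\rho)^D)=3^D/n$.

**A Potential Function.** Let $u$ be a vertex, and let $A$ be a set of at most $D$ vertices of which $u$ is a left descendant. Choose a random branch from $u$ to a leaf. Count the sets $U$ of vertices at which this branch turns left such that $A\cup U$ is a red $D$-set. Let $f(A,u)$ be the expected count divided by $n^{D-|A|}$.

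Then $0\le f\le1$ and $f(\emptyset,\text{root})\ge p$. If $|A|<D$, then $f(A,\cdot)$ vanishes at the leaves, and at an internal vertex $v$,
$$f(A,v)=\tfrac12f(A,v0)+\tfrac12f(A,v1)+\tfrac1{2n}f(A\cup\{v\},v0).\tag{3}$$

**Claim 5.1.** *Suppose $|A|<D$, $\eta\ge1/n$ and $f(A,u)\ge3\eta$. Then some internal vertex $v$, equal to $u$ or below it, satisfies both $f(A\cup\{v\},v0)\ge\eta$ and $f(A,v1)\ge\eta$.*

*Proof.* Suppose not. We show that $f(A,v)\le2\eta+h\eta/(2n)$ for every $v$ at or below $u$, by induction on the distance $h$ from $v$ to the leaves. This holds for $h=0$.

If $f(A\cup\{v\},v0)<\eta$, the bound follows directly from (3). Otherwise $f(A,v1)<\eta$, and (3) gives
$$f(A,v)\le\eta+\frac{(h-1)\eta}{4n}+\frac\eta2+\frac1{2n}\le2\eta+\frac{h\eta}{2n}.$$
Thus $f(A,u)\le5\eta/2$, a contradiction. ∎

**Building the Subtree.** Start with $(\emptyset,\text{root})$. At depth $i\le d$ of the construction we have a pair $(A,u)$ with $|A|\le i$ and $f(A,u)\ge p3^{-i}$. Apply the claim with $\eta=p3^{-i-1}\ge1/n$, and add the resulting vertex $v$ to the subtree. Continue on the left with $(A\cup\{v\},v0)$ and on the right with $(A,v1)$.

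When $v$ is chosen, $A$ is exactly the set of chosen vertices of which $v$ is a left descendant. So every chain of type $0^{m-1}$ in the subtree that ends at $v$ lies in $A\cup\{v\}$. Since $f(A\cup\{v\},v0)>0$, this set is contained in a red $D$-set. Hence the subtree is monochromatic. ∎

## 6 Comparison-Based Learners: Proof of Corollary D

Each $(m+1)$-chain carries exactly $2m+1$ queries, and each query determines its chain. Put $k=(50m)^{2m+1}$. We show that
$$d^*(n,m)\ge d\quad\Longleftrightarrow\quad n\ge R(d,m+1,k).\tag{4}$$

Suppose first that $n\ge R(d,m+1,k)$, and fix a learner. Partition $[0,1]$ into $50m$ intervals of equal length. Color each chain by the intervals containing its $2m+1$ prediction probabilities. On a type-monochromatic subtree, the midpoints of these intervals show that the learner is approximately comparison-based.

Conversely, suppose $d^*(n,m)\ge d$, and fix a coloring of $(m+1)$-chains with palette $[50m]^{2m+1}$. Define a learner that, given $S$, labels the test points independently. On the $j$-th query of a chain with color $(c_1,\dots,c_{2m+1})$, it predicts $1$ with probability $c_j/(50m-1)$. Elsewhere it predicts $0$.

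Distinct probabilities differ by more than $2/(100m)$. So on any subtree where this learner is approximately comparison-based, queries with the same pattern have equal probabilities. Such a subtree is type-monochromatic, which proves (4).

Since $k^{2^m}=K$, the corollary follows from (4), the upper bound (1), and Theorem A. ∎

## A Upper Bound for a Family of Types

We adapt the Erdős–Rado argument of [9] so that each type has its own palette size $k_\tau\ge1$. Uncolored types have $k_\tau=1$. Fix $d\ge1$ and $K\ge2$. Let $F_m$ be the largest Ramsey number for $m$-chains over all palette sizes with product $K$. By Proposition 3.1, $F_1\le dK$.

Let $m\ge2$ and $t\ge F_{m-1}$. We build a subtree $T^*$ of depth $t$ in $T_n$. Each chosen vertex $u$ comes with a subtree $S_u$ rooted at $u$, starting from $T_n$ itself.

Suppose $u$ has $i<t$ chosen ancestors and $S_u$ has $L\ge2$ levels. On each side of $u$ in $S_u$, color a vertex $v$ by a list: the colors of all chains consisting of $m-2$ of these ancestors, then $u$, then $v$. There are at most $\lambda=K^{\binom i{m-2}}$ lists. By Proposition 3.1, that side contains a monochromatic subtree with
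$$\lfloor(L-2)/\lambda\rfloor+1\ \ge\ L/(2\lambda)$$
levels. Its root becomes the child of $u$ on that side, and we continue inside it. The construction reaches depth $t$ whenever $n+1\ge2^tK^{\binom t{m-1}}$.

In $T^*$, the color of an $m$-chain depends only on its first $m-1$ vertices and its last turn. Color each $(m-1)$-chain by the pair of colors of its left and right extensions, choosing arbitrarily if it ends at a leaf. A type $\tau$ now has $k_{\tau0}k_{\tau1}$ colors, so the product of the palette sizes is still $K$. A type-monochromatic subtree for this coloring is type-monochromatic for the original one. Hence
$$F_m\le2^tK^{\binom t{m-1}}\le K^{2t^{m-1}}.$$

Thus $F_m\le t_m$, where $t_1=dK$ and $t_{j+1}=K^{2t_j^{\,j}}$. We claim that $t_j^{\,j+2}\le\operatorname{twr}_j(8dK\log K)$ for all $j\ge2$. Equality holds for $j=2$. For $j\ge2$ we have $t_j\ge j+3$ and $t_j\ge2\log K$, so
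$$\log\big(t_{j+1}^{\,j+3}\big)=2(j+3)\,t_j^{\,j}\log K\le t_j^{\,j+2}.$$
The claim follows by induction, and gives $R(d,\Sigma,k)\le\operatorname{twr}_m(8dK\log K)$. ∎
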